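\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GH}{d_{\mathrm{GH}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\begin{document}

\title[Mahalanobis geometry from one noisy sensor]{Nearly Parametric Recovery of Smooth Mahalanobis Geometry from One Generic Noisy Sensor under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by the use of the local Mahalanobis distance to uncover hidden state spaces, we ask how accurately this geometry can be learned when the noise level is fixed and the observation is not an embedding. A stationary elliptic diffusion with smooth coefficients moves on an unknown closed manifold of known dimension $d\ge2$. One unknown smooth scalar function of it is recorded with step $\tau$ up to time $T$, in Gaussian noise of fixed, known, positive variance. We prove a dichotomy. If $\tau\le T^{-\gamma}$ for some $\gamma>0$, then for an open dense set of sensors a single estimator recovers the manifold, the metric, the drift and the sensor, up to diffeomorphism and in every $C^m$ norm, with error $T^{-1/2+o(1)}$. For this loss the exponent is optimal even when the whole path is seen without noise. If $\tau=T^{-o(1)}$, then every estimator of the metric has a polynomial rate only on a meagre set of systems, for any fixed number of sensors. The upper bound extends to finite rank signals in dimension proportional to the sample size, at any noise level, when the top spike is simple and its principal coordinate is generic. The estimator is not claimed to be computationally efficient.

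\smallskip\noindent
Keywords: Mahalanobis distance, empirical intrinsic geometry, partial observation, indirect inference.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Many recorded signals are driven by a few hidden variables that move on a manifold. The instrument distorts this manifold, so distances between measurements say little about distances between states. Singer and Coifman \cite{SC} observed that the local Mahalanobis distance (MD) undoes the distortion: when the state is a diffusion, the inverse local covariance of the increments is a Riemannian metric that does not depend on the instrument. This is the basis of empirical intrinsic geometry \cite{TC,MSWW}.

Gavish, Talmon, Su and Wu \cite{GTSW} studied the effect of noise on this construction and derived an optimal shrinker for the local precision matrix. Their analysis exposes three obstacles. The true neighbors of a point have to be known. At a fixed noise level the neighborhoods cannot shrink, which limits the accuracy of the recovered geodesic distances. Directions below a spectral threshold are lost, and what remains need not be an embedding. The last obstacle is also present whenever there are fewer channels than hidden variables, as in single channel physiological recordings. In practice one then computes local features of the signal and applies MD to them \cite{TMZC}.

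Known estimation theory covers parts of this picture. McErlean and Wu \cite{MW} analyze kernel estimators for a diffusion on an unknown manifold seen through a noiseless embedding. Maillet and Szymanski \cite{MS} estimate the invariant density of a diffusion whose coordinates are all seen in noise. For independent samples in fixed Gaussian noise, manifold estimation has only logarithmic rates \cite{GPVW}. For scalar observations, the model result is the theorem of Takens \cite{Takens} on deterministic systems. Reconstruction questions for stochastic systems are considered in \cite{Gross,Assaad}, and \cite{Garcia} proposes delay coordinates with nearest neighbor estimators, whose rates depend on the dimension. In filtering with a known model, the quadratic variation of the signal has been used to compensate for a non-injective sensor \cite{Picard,CKX}. We know of no earlier optimal rate for an unknown manifold seen through a noisy non-injective sensor.

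In this paper we determine the optimal exponent for smooth stationary elliptic diffusions on closed manifolds of known dimension $d\ge2$, in white Gaussian noise of fixed, known, positive variance. The key observation is that the exponent depends on the sampling step and not on the number of sensors. If the step $\tau$ is at most $T^{-\gamma}$, where $T$ is the length of the record and $\gamma>0$ is arbitrarily small, then one generic sensor gives the whole system with error $T^{-1/2+o(1)}$ (Theorem \ref{thm:upper}). For the whole system, drift included, a noiseless continuous record of the state would not give a better exponent (Proposition \ref{prop:lower}). If $\tau=T^{-o(1)}$, then a polynomial rate is generically impossible, even with an embedding (Theorem \ref{thm:slow} and Corollary \ref{cor:meagre}). Corollary \ref{cor:highdim} carries the upper bound to the large $p$ large $n$ regime of \cite{GTSW}. It needs a finite rank signal with a simple, generic top principal coordinate, but no condition on the signal-to-noise ratio.

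Let us explain informally why such a rate is possible. Local covariances of the signal, local covariances of those, and so on, form coordinates on the manifold. Their estimates are very poor: the error is $\tau^a$ for a tiny $a>0$, and the resulting bias does not average out over a long record. However, the bias is small as a \emph{Lipschitz function of the system}. If a candidate system is passed through the same poor procedure and compared with the data, the two biases nearly cancel. What is left is $\tau^a$ times the unknown error, and a nearly Lipschitz stability estimate absorbs it.

Several ingredients have known origins. Matching a biased statistic with its model expectation is the indirect inference of \cite{GMR}, and removing a polynomially small bias by high smoothness is in the spirit of \cite{KZ}. Obtaining stability from linearization and interpolation follows \cite{SU}. The transversality argument is modeled on \cite{Takens}. The negative result uses the entropy method of \cite{Mandache,KRS} and an operator representation of hidden Markov models as in \cite{HKZ}. The contribution claimed here is the rate and the sampling condition for it, rather than qualitative identifiability.

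\section{PROBLEM SETUP}

\subsection{Manifold model}

Fix $d\ge2$. A \emph{system} $\Sy=(M,g,b,f)$ consists of a closed connected $d$-manifold $M$, a Riemannian metric $g$, a vector field $b$ and a sensor $f:M\to\R$, all smooth. The hidden state $\theta_t$ is the stationary diffusion with generator $L=\frac12\Delta_g+b$, semigroup $P_t$ and invariant probability $\pi$. Reversibility is not assumed. We observe
\begin{equation}\label{eq:data}
Y_i=f(\theta_{i\tau})+\sigma\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are independent standard Gaussians, independent of $\theta$. The noise level $\sigma$ is fixed, $\tau=\tau_n\le1$, and $T=n\tau\to\infty$. Only $d$, $\sigma$ and $\tau$ are known.

There are countably many diffeomorphism types of such manifolds. We fix representatives $M_1,M_2,\dots$, each embedded in a Euclidean space. The induced \emph{reference metric} defines the $C^m$ norms and the distance $\dist$. For systems on the same manifold, $\|\Sy'-\Sy\|_{C^m}$ is the sum of the norms of $g'-g$, $b'-b$ and $f'-f$. The words open, dense and meagre refer to the $C^\infty$ topology, in which the systems on $M$ form a Baire space.

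We use the following standard facts, which hold uniformly when $g$, $g^{-1}$ and $b$ are bounded in $C^j$, $j\ge4$. The density of $\pi$ is bounded below, and is bounded in $C^{j-2}$. For $t\le1$, the kernel of $P_t$ is at most $Ct^{-d/2}$, and $\|\nabla P_tv\|_{L^2}\le Ct^{-1/2}\|v\|_{L^2}$. Moreover,
\begin{equation}\label{eq:mix}
\sup_x\|P_t(x,\cdot)-\pi\|_{\TV}\le Ce^{-ct},\qquad \|\pi'-\pi\|_{\TV}\le C\|\Sy'-\Sy\|_{C^2}.
\end{equation}
The second bound follows from the first, since $\pi'-\pi=\int_0^\infty((L'-L)^*\pi')P_t\,dt$ and $(L'-L)^*\pi'$ has mass zero.

\subsection{Mahalanobis distance and the loss function}

The local covariance per unit time of $u(\theta_t)$ and $v(\theta_t)$ is
\[
\Gamma(u,v)=\langle\nabla u,\nabla v\rangle_g=L(uv)-uLv-vLu.
\]
If $\Phi:M\to\R^p$ is any embedding and $\Sigma=\Gamma(\Phi,\Phi)$ is its local covariance matrix, then $g(v,v)=(d\Phi\,v)^\top\Sigma^\dagger(d\Phi\,v)$. Thus $g$ is the local MD, and its geodesic distance $d_g$ is the intrinsic distance sought in \cite{SC,TC,GTSW}. The data do not depend on how the points of $M$ are labeled, so we use the following loss.

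\begin{defn}
For $m\ge0$, let
\[
\Loss_m(\Sy,\Sy')=\min\Big\{1,\ \inf_\psi\|\psi^*\Sy'-\Sy\|_{C^m}\Big\},
\]
where $\psi$ ranges over the diffeomorphisms $M\to M'$.
\end{defn}

A small loss $\epsilon$ means that the diffeomorphism type is correct and that all geodesic distances are correct up to a factor $1+O(\epsilon)$. In particular the Gromov--Hausdorff distance $\GH$ is $O(\epsilon)$.

\subsection{Regular sensors}

Put $K=d+\binom{d+2}{3}$, so that $K\ge2d+1$. Define
\[
u_0=f,\qquad u_{j+1}=\Gamma(f,u_j),\qquad F=(u_0,\dots,u_{K-1}),\qquad G=(F,LF).
\]
The map $F$ is never an immersion, because $dF=0$ at each critical point of $f$. Condition (c) below controls this singularity.

\begin{defn}
A system, or its sensor, is \emph{regular} if
\begin{itemize}
\item[(a)] $f$ is a Morse function;
\item[(b)] $F$ is injective, and is an immersion at the noncritical points of $f$;
\item[(c)] at each critical point $x_0$, the third order Taylor polynomials of the functions $u_j-u_j(x_0)$, $0\le j<K$, are linearly independent.
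\end{itemize}
\end{defn}

\begin{prop}\label{prop:generic}
For every $(M,g,b)$ the regular sensors are dense. Every regular system has a neighborhood of regular systems on which, for some $R$ and all $x,y\in M$,
\begin{align}
|df(x)|+s_{\min}(\mathrm{Hess}f(x))&\ge R^{-1},\label{eq:R1}\\
|F(x)-F(y)|&\ge R^{-1}\big(|df(x)|+\dist(x,y)\big)^2\dist(x,y),\label{eq:R2}\\
|G(x)-G(y)|&\ge R^{-1}\dist(x,y).\label{eq:R3}
\end{align}
Here $s_{\min}$ denotes the smallest singular value.
\end{prop}

\begin{proof}
Morse functions with distinct critical values are open and dense. Let $X=\nabla f$, so that $u_j=X^jf$ and $u_1=|X|^2$. By induction, in a chart,
\begin{align*}
u_j&=2\,\partial^jf(X,\dots,X)+(\text{terms of order less than $j$ in }f),&&j\ge2,\\
du_j&=2\,\partial^{j+1}f(X,\dots,X,\cdot)+(\text{terms of order at most $j$ in }f),&&j\ge1.
\end{align*}
Hence, on the jets with $df\ne0$, the maps sending the jet to $F(x)\in\R^K$ and to $dF(x)\in\R^{K\times d}$ are block triangular submersions. Rank deficiency of $dF$ has codimension $K-d+1>d$. The condition $F(x)=F(y)$ has codimension $K>2d$. By the jet and multijet transversality theorems \cite[Chapter II]{GG}, neither occurs among noncritical points for a residual set of $f$. The function $u_1$ separates critical from noncritical points, and $u_0$ separates the critical points. So (b) is generic.

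For (c), take normal coordinates at a critical point in which
\[
f-f(0)=\tfrac12\sum_i\lambda_ix_i^2+\sum_{|\alpha|=3}t_\alpha x^\alpha+O(|x|^4).
\]
Let $\mathcal P$ be the span of the $x_i^2$ and of all cubic monomials; its dimension is $K$. Modulo terms of order four, $X$ acts on $\mathcal P$ by
\[
Xx^\alpha=(\alpha\cdot\lambda)x^\alpha,\qquad Xx_i^2=2\lambda_ix_i^2+2\sum_\alpha\alpha_it_\alpha x^\alpha.
\]
Condition (c) says that $f-f(0)$ is a cyclic vector. Choose $\lambda$ near $(1,\dots,1)$ so that the $K$ eigenvalues $2\lambda_i$ and $\alpha\cdot\lambda$ are distinct, and take all $t_\alpha\neq0$. The eigenvectors are the $x^\alpha$ and $q_i=x_i^2-2\sum_\alpha\alpha_it_\alpha x^\alpha/(\alpha\cdot\lambda-2\lambda_i)$. In $\mathcal P$,
\[
f-f(0)=\tfrac12\sum_i\lambda_iq_i+\sum_\alpha t_\alpha\Big(1+\sum_i\frac{\alpha_i\lambda_i}{\alpha\cdot\lambda-2\lambda_i}\Big)x^\alpha.
\]
The bracket is close to $4$. All coefficients are therefore nonzero, and the vector is cyclic. So (c) fails only on a proper algebraic subset of the critical $3$-jets. This set has codimension greater than $d$ among all $3$-jets, and a generic $f$ avoids it. This proves density.

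Now let the system be regular. At a critical point, (c) gives a linear map $A$ with $A(F(x)-F(0))=|x|^2x+O(|x|^4)$. Since
\[
\langle|x|^2x-|y|^2y,\,x-y\rangle\ge\tfrac12(|x|^2+|y|^2)|x-y|^2,
\]
inequality \eqref{eq:R2} holds on a small ball around that point. Also $A\,LF(x)=(d+2)x+O(|x|^2)$, so $G$ is an immersion there. Hence $G$ is an embedding, which gives \eqref{eq:R3} for all nearby systems. Conditions (a) and (c) are open, and (a) gives \eqref{eq:R1}. The critical points and the maps $A$ vary continuously with the system, so the balls and constants are locally uniform. For the remaining pairs, \eqref{eq:R2} follows from the immersion property if they are close, and from injectivity and compactness otherwise. Both arguments survive a small change of $F$ in $C^2$. Finally, \eqref{eq:R2} implies (b).
\end{proof}

\begin{defn}
For integers $s\ge K+5$ and $R$, the class $\Cl(s,R)$ consists of the systems on $M_1,\dots,M_R$ that satisfy \eqref{eq:R1}--\eqref{eq:R3} and for which $g$, $g^{-1}$, $b$ and $f$ have $C^s$ norm at most $R$.
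\end{defn}

For each $s$, a regular system belongs to $\Cl(s,R)$ once $R$ is large.

\section{LOCAL COVARIANCE AND MAHALANOBIS METRIC ESTIMATION}

\subsection{Iterated local covariances and their bias}

For two functions of time, define the empirical local covariance
\[
Q_N(X,X')(t)=N\sum_{i=1}^N\Delta_iX\,\Delta_iX',\qquad \Delta_iX=X\big(t+\tfrac{i}{N^2}\big)-X\big(t+\tfrac{i-1}{N^2}\big).
\]
With $N_j=\lceil\tau^{-3^{-j}/2}\rceil$, the feature vector $Z=(Z_0,\dots,Z_{K-1})$ is
\[
Z_0(t)=\frac1{N_0}\sum_{i=1}^{N_0}Y_{\lfloor t/\tau\rfloor+i},\qquad Z_{j+1}=Q_{N_{j+1}}(Z_0,Z_j).
\]
When using $Z$ we take $\tau$ so small that $Z(t)$ depends only on samples from $(t,t+1]$.

For $h\in[0,1]$, let $\nu^\tau_h(\Sy)$ be the law of $(Z(0),Z(h))$, and let $\nu_h(\Sy)$ be the law of $(F(\theta_0),F(\theta_h))$. Put $k_0=K+3$. The Sobolev norm of $H^{k_0}(\R^{2K})$ dominates the $C^2$ norm. We can therefore regard $\nu^\tau(\Sy)$ and $\nu(\Sy)$ as elements of the Hilbert space
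\[
\Hs=L^2\big([0,1];H^{-k_0}(\R^{2K})\big).
\]
Both are unchanged when $\Sy$ is pulled back by a diffeomorphism. The bias is $B(\Sy)=\nu^\tau(\Sy)-\nu(\Sy)$.

\begin{lem}[The bias has a small Lipschitz constant]\label{lem:bias}
Let $a=3^{1-K}/4$. Let $\Sy$ and $\Sy'$ be systems on the same manifold whose coefficients and inverse metrics are bounded in $C^{K+5}$. Then
\[
\|B(\Sy)\|_\Hs\le C\tau^a,\qquad \|B(\Sy')-B(\Sy)\|_\Hs\le C\tau^a\,\|\Sy'-\Sy\|_{C^{K+5}},
\]
where $C$ depends only on the manifold, the bounds and $\sigma$.
\end{lem}

\begin{proof}
In this proof, $O(\epsilon)$ denotes a process whose $L^q$ norm is at most $C_q\epsilon$ for every finite $q$, uniformly on bounded time intervals. Let $W$ be a vector Brownian motion. Call $X$ \emph{tame} if $dX=\mu\,dt+v\cdot dW$, where $X,\mu,v=O(1)$ and $v_t-v_{t'}=O(|t-t'|^{1/2})$. For two tame processes put $[X,X']=v\cdot v'$.

Suppose that $X,X'$ are tame and that $\tilde X-X$ and $\tilde X'-X'$ are $O(N^{-3/2})$. The window of $Q_N$ has length $1/N$, so $\Delta_i\tilde X=v_t\cdot\Delta_iW+O(N^{-3/2})$ by the Burkholder--Davis--Gundy inequality. Also $\Delta_iW=O(N^{-1})$ and $N\sum_i\Delta_iW\Delta_iW^\top=I+O(N^{-1/2})$. By H\"older's inequality,
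\begin{equation}\label{eq:Q}
Q_N(\tilde X,\tilde X')=[X,X']+O(N^{-1/2}).
\end{equation}

We next couple the two systems. Let $\delta=\|\Sy'-\Sy\|_{C^{K+5}}>0$. Let $E_l$ be the projections of the ambient coordinate vectors onto $TM$. View $g$ as a positive operator with respect to the reference metric, and put $V_l=g^{-1/2}E_l$. Then $L=\frac12\sum_lV_l^2+V_0$ for a vector field $V_0$. Solve $d\theta=V_0\,dt+\sum_lV_l\circ dW^l$ and its primed version with the same $W$ and the same initial point $x$, and use the same noise $\xi_i$ for both. The It\^o coefficients in the ambient space are Lipschitz and differ by at most $C\delta$. Gronwall's inequality gives $\theta'-\theta=O(\delta)$.

Put $X_j=u_j(\theta)$, $X_j'=u_j'(\theta')$, $\dot X_j=(X'_j-X_j)/\delta$ and $\dot Z_j=(Z_j'-Z_j)/\delta$. The processes $X_j$ and $X_j'$ are tame, and we claim that $\dot X_j$ is tame too. Suppose that $w$ is bounded in $C^3$ and $\|w'-w\|_{C^2}\le C\delta$. Then $(w'(\theta')-w(\theta))/\delta=O(1)$. Its drift and diffusion coefficients are
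\[
\big(L'w'(\theta')-Lw(\theta)\big)/\delta\quad\text{and}\quad\big(V_l'w'(\theta')-V_lw(\theta)\big)/\delta,
\]
which are $O(1)$ as well. So its increments are $O(|t-t'|^{1/2})$. Applying this to $w=u_j$ and to $w=V_lu_j$ proves the claim.

We have $X_{j+1}=[X_0,X_j]$, and likewise with primes. By bilinearity,
\[
\dot X_{j+1}=[\dot X_0,X_j']+[X_0,\dot X_j],\qquad
\dot Z_{j+1}=Q_{N_{j+1}}(\dot Z_0,Z_j')+Q_{N_{j+1}}(Z_0,\dot Z_j).
\]
At level zero, the errors $Z_0-X_0$, $Z_0'-X_0'$ and $\dot Z_0-\dot X_0$ are $O(N_0^{-1/2}+(N_0\tau)^{1/2})=O(N_0^{-1/2})$; in the last one the noise cancels. Since $N_j\ge cN_{j+1}^3$, induction with \eqref{eq:Q} shows that the three errors at level $j$ are $O(N_j^{-1/2})$. For $j<K$ they are thus $O(\tau^a)$.

Write $z=(Z(0),Z(h))$ and $y=(F(\theta_0),F(\theta_h))$, and define $z',y',\dot z,\dot y$ accordingly. Let $\|\varphi\|_{C^2}\le1$. Then $e(x)=\E_x[\varphi(z)-\varphi(y)]$ and its primed version are at most $C\tau^a$ in absolute value. Moreover,
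\[
e'(x)-e(x)=\delta\int_0^1\E_x\big[\nabla\varphi(z+t(z'-z))\cdot\dot z-\nabla\varphi(y+t(y'-y))\cdot\dot y\big]\,dt
\]
is at most $C\delta\tau^a$ in absolute value. The two biases, applied to $\varphi$, are $\pi(e)$ and $\pi'(e')$. The lemma now follows from \eqref{eq:mix}.
\end{proof}

\subsection{The estimator}

Let $t_l=l\tau\lceil3/\tau\rceil$ for $0\le l<\lfloor T/4\rfloor$. Let $\hat\nu_h$ be the empirical law of the pairs $(Z(t_l),Z(t_l+h))$. Then $\hat\nu$ is the average of a bounded stationary sequence in $\Hs$ with mean $\nu^\tau(\Sy)$. Different terms use disjoint blocks of data, so by \eqref{eq:mix} their correlations decay exponentially. Hence
\begin{equation}\label{eq:var}
\E\|\hat\nu-\nu^\tau(\Sy)\|_\Hs^2\le C/T,
\end{equation}
uniformly on each class $\Cl(s,R)$.

\begin{defn}
The estimator $\hat\Sy_{s,R}$ is an element $\Sy'$ of $\Cl(s,R)$ that minimizes $\|\hat\nu-\nu^\tau(\Sy')\|_\Hs$ up to an additive $T^{-1/2}$.
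\end{defn}

The criterion is continuous in $\Sy'$. All such choices are made measurable by taking the first suitable element of a countable dense subset. Note that $\hat\nu$ is compared with the \emph{biased} law $\nu^\tau(\Sy')$, and that no neighbors are selected.

\section{OPTIMAL RECOVERY UNDER FAST SAMPLING}

\begin{assum}[Fast sampling]\label{as:fast}
There is $\gamma>0$ such that $\tau\le T^{-\gamma}$ for all large $n$.
\end{assum}

\subsection{Stability of the noiseless problem}

We first show that $\nu(\Sy)$ determines $\Sy$ in a nearly Lipschitz way. The difficulty is that $F(M)$ is singular. We align the two manifolds with the smooth embedding $G$, use the data only away from the critical points, and fill in the holes by smoothness.

\begin{prop}\label{prop:stab}
For every $m\ge K+5$ and $\kappa\in(0,1)$ there is $s$ with the following property. For every $R$ there are $D_0>0$ and $C$ such that, if $\Sy,\Sy'\in\Cl(s,R)$ and $D=\|\nu(\Sy')-\nu(\Sy)\|_\Hs\le D_0$, then some diffeomorphism $\psi:M\to M'$ satisfies
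\[
\|\psi^*\Sy'-\Sy\|_{C^m}\le CD^{1-\kappa}.
\]
\end{prop}

\begin{proof}
Constants may depend on $d,m,s,R$. We write $\epsilon^{1-}$ for a bound $C\epsilon^{1-\kappa'}$ in which $\kappa'$ does not depend on $R$ and tends to $0$ as $s\to\infty$. Let $\mathcal A$ be the list of functions $1$, $u_i$, $Lu_i$ and $L(u_iu_j)$, with $i,j<K$. For $A\in\mathcal A$, let $A'$ be its counterpart for $\Sy'$.

\emph{Step 1: local means and covariances.} Let $\chi$ be one of the functions $1$, $z_i$, $z_iz_j$ on $\R^K$. For smooth $\varphi$ put
\[
k(h)=\pi\big(\varphi(F)P_h(\chi(F))\big)-\pi'\big(\varphi(F')P_h'(\chi(F'))\big).
\]
After cutting off $\varphi$ and $\chi$ outside a large ball, we get $\|k\|_{L^2[0,1]}\le CD\|\varphi\|_{C^{k_0}}$. Differentiating in $h$ applies the generator to $\chi(F)$. So $\|k\|_{C^J}\le C\|\varphi\|_{C^0}$ whenever $2J\le s-K$. Interpolation bounds $k(0)$ and the derivative of $k$ at $0$, and gives
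\begin{equation}\label{eq:local}
\big|\pi(\varphi(F)A)-\pi'(\varphi(F')A')\big|\le D_1\|\varphi\|_{C^{k_0}}\quad(A\in\mathcal A),\qquad D_1=D^{1-}.
\end{equation}

\emph{Step 2: alignment.} Consider the map that sends $x'\in M'$ to the point $x\in M$ minimizing $|G(x)-G'(x')|$. We claim that for small $D$ it is a diffeomorphism, and that its inverse $\psi$ satisfies
\begin{equation}\label{eq:qual}
\|\psi^*\Sy'-\Sy\|_{C^{s-K-4}}\to0\quad\text{as }D\to0,\text{ uniformly on }\Cl(s,R).
\end{equation}
Take any sequence of pairs with $D\to0$. Along a subsequence the two manifolds are fixed, the coefficients converge in $C^{s-1}$, and the invariant measures converge to measures of full support. The limits satisfy \eqref{eq:R1}--\eqref{eq:R3}, and \eqref{eq:local} with $D_1=0$. Taking $A=1$ shows that $F(M)=F'(M')$. So $\psi_0=F'^{-1}\circ F$ is a homeomorphism, and \eqref{eq:local} gives $A=A'\circ\psi_0$ for all $A\in\mathcal A$. In particular $G=G'\circ\psi_0$. By \eqref{eq:R3}, $\psi_0$ is a diffeomorphism of class $C^{s-K-2}$.

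The operators $L$ and $\psi_0^*L'$ agree on all $u_i$ and $u_iu_j$, and the $du_i$ span the cotangent space outside a finite set. Hence $\psi_0^*\Sy'=\Sy$ in the limit. Along the subsequence, the nearest point maps converge to $\psi_0^{-1}$ in $C^{s-K-3}$. This proves the claim.

From now on replace $\Sy'$ by $\psi^*\Sy'$, and put $\delta=\|\Sy'-\Sy\|_{C^m}$. By \eqref{eq:qual}, $\delta$ is as small as we wish, and the functions $A'-A$ are bounded in $C^{s-2K-5}$. They are also at most $C\delta$ in absolute value. By construction $G'-G$ is normal to $G(M)$, that is,
\begin{equation}\label{eq:gauge}
(dG)^\dagger(G'-G)=0.
\end{equation}

\emph{Step 3: linearization away from the critical points.} By \eqref{eq:R1}, the critical points of $f$ are uniformly separated, and $|df|$ is at least a constant times the distance to them. Let $M^\eta$ be the set where that distance exceeds $\eta$. By \eqref{eq:R2},
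\begin{equation}\label{eq:smin}
s_{\min}(dF)\ge c\eta^2\quad\text{on }M^\eta.
\end{equation}
Call a function $v$ \emph{$\epsilon$-negligible} if, for some $q$ depending only on $d$,
\[
|\pi(wv)|\le C\eta^{-q}\epsilon\,\|w\|_{C^{k_0}}\quad\text{for all small $\eta$ and all }w\in C_c^\infty(M^\eta).
\]
This property is preserved by sums and by multipliers that are bounded in $C^{k_0}$. We show that $A'-A$ is $\epsilon$-negligible for every $A\in\mathcal A$, with $\epsilon=D_1+\delta^2$.

Suppose that $|z-F(x)|<c_1\eta^6$ for some $x\in M^{\eta/2}$. By \eqref{eq:R2}, every minimizer of $|z-F(\cdot)|^2$ lies within $Cc_1\eta^4$ of $x$. If $c_1$ is small, \eqref{eq:smin} shows that this function has Hessian at least $c\eta^4$ on the ball of twice that radius. So the minimizer $\Pi(z)$ is unique. By the implicit function theorem it is smooth in $z$, and its derivatives up to order $k_0$ are at most $C\eta^{-q}$. Also $\Pi(F(x))=x$ and $d\Pi_{F(x)}=(dF_x)^\dagger$.

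Fix a smooth cutoff $\zeta$, equal to $1$ near $0$ and supported in $(-c_1^2/4,c_1^2/4)$. For $w\in C_c^\infty(M^\eta)$ define
\[
\varphi(z)=w(\Pi z)\,\zeta\big(\eta^{-12}|z-F(\Pi z)|^2\big),\qquad \varphi_A(z)=\varphi(z)A(\Pi z),
\]
extended by zero. These are smooth, with $C^{k_0}$ norms at most $C\eta^{-q}\|w\|_{C^{k_0}}$. On all of $M$ we have $\varphi(F)=w$ and $\varphi_A(F)=wA$. Apply \eqref{eq:local} to $(\varphi,A)$ and to $(\varphi_A,1)$, and subtract:
\[
\big|\pi'\big(\varphi(F')A'-\varphi_A(F')\big)\big|\le C\eta^{-q}D_1\|w\|_{C^{k_0}}.
\]
The function $(z,t)\mapsto\varphi(z)t-\varphi_A(z)$ vanishes at $(F(x),A(x))$ for every $x$. Put $V=(dF)^\dagger(F'-F)$. By Taylor's formula, the integrand above equals
\[
w\,\big(A'-A-dA(V)\big)+O\big(\eta^{-q}\delta^2\|w\|_{C^{k_0}}\big).
\]
By \eqref{eq:mix}, replacing $\pi'$ with $\pi$ costs an error of the same order. So $A'-A-dA(V)$ is $\epsilon$-negligible. This applies in particular to the components of $G$. By \eqref{eq:gauge},
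\[
dA(V)=-dA\,(dG)^\dagger\big(G'-G-dG(V)\big),
\]
and $dA\,(dG)^\dagger$ is bounded in $C^{k_0}$ by \eqref{eq:R3}. Hence $dA(V)$ is $\epsilon$-negligible, and so is $A'-A$.

\emph{Step 4: filling in the holes.} Let $v$ be $\epsilon$-negligible and bounded in $C^J(M)$, and fix $x\in M$. In reference normal coordinates at $x$, consider the two balls of radius $\eta$ centered at $\pm5\eta e_1$. For small $\eta$, at least one of them lies in $M^\eta$. On it there is a smooth compactly supported kernel, a rescaling of a fixed one, that integrates each polynomial of degree less than $J$ to its value at $0$. Dividing this kernel by the density of $\pi$ gives a test function $w$, and Taylor's formula yields
\[
|v(x)|\le C\big(\eta^{-q-d-k_0}\epsilon+\eta^J\big).
\]
Take $\eta=\epsilon^{1/J}$ and interpolate with the $C^J$ bound. Since we may take $J=s-2K-5$, we obtain $\|v\|_{C^m}\le\epsilon^{1-}$.

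Thus $\|A'-A\|_{C^m}\le\epsilon^{1-}$ for all $A\in\mathcal A$, including $A=f$. It follows that $(L'-L)u_i$ and $(L'-L)(u_iu_j)$ are at most $\epsilon^{1-}$, and hence so is $(g'^{-1}-g^{-1})(du_i,du_j)$. By \eqref{eq:smin}, the ambient components of $g'^{-1}-g^{-1}$ are at most $\eta^{-4}\epsilon^{1-}$ on $M^\eta$, so they are $\epsilon^{1-}$-negligible. The argument just given yields $\|g'-g\|_{C^m}\le\epsilon^{1-}$. Then $du_i(b'-b)$ is at most $\epsilon^{1-}$, and the same argument bounds $\|b'-b\|_{C^m}$. Altogether
\[
\delta\le(D_1+\delta^2)^{1-}.
\]
For $s$ large and $D_0$ small, the term in $\delta^2$ is absorbed by the left side. This leaves $\delta\le D^{1-}$.
\end{proof}

\subsection{Derivation of the rate}

\begin{thm}[Nearly parametric recovery]\label{thm:upper}
Consider the data \eqref{eq:data} with $d\ge2$ and $\sigma$ known, and suppose Assumption \ref{as:fast} holds.
\begin{enumerate}
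\item For every $m\ge0$ and $\kappa>0$ there is $s=s(d,m,\kappa,\gamma)$ such that, for every $R$,
\[
\sup_{\Sy\in\Cl(s,R)}\E\,\Loss_m(\Sy,\hat\Sy_{s,R})=O(T^{-1/2+\kappa}).
\]
\item There is one estimator $\hat\Sy$, depending only on the data, $d$, $\sigma$ and $\tau$, such that for every regular system, every $m\ge0$ and every $\kappa>0$,
\[
\Pb\big(\Loss_m(\Sy,\hat\Sy)>T^{-1/2+\kappa}\big)\to0.
\]
The convergence is uniform over any family of systems that, for each $s$, lies in some $\Cl(s,R)$.
\end{enumerate}
\end{thm}

\begin{proof}
We may increase $m$ and decrease $\kappa$. So assume that $m\ge K+5$, that $1/\kappa$ is an integer, and that $\gamma a(1-\kappa)/\kappa\ge1/2$. Take $s$ from Proposition \ref{prop:stab}. For $\Sy,\Sy'\in\Cl(s,R)$ put $\Delta=\|\nu^\tau(\Sy')-\nu^\tau(\Sy)\|_\Hs$. We claim that
\begin{equation}\label{eq:key}
\Loss_m(\Sy,\Sy')\le C(m,\kappa,R)\big(\Delta^{1-\kappa}+\tau^{a(1-\kappa)/\kappa}\big).
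\end{equation}
Since the loss is at most $1$, we may assume that $\Delta$ and $\tau$ are small. The first bound of Lemma \ref{lem:bias} gives $D\le\Delta+C\tau^a\le D_0$. Proposition \ref{prop:stab} then gives $\psi$ with $\delta=\|\psi^*\Sy'-\Sy\|_{C^m}\le CD^{1-\kappa}$. The second bound of Lemma \ref{lem:bias}, applied to $\Sy$ and $\psi^*\Sy'$, improves the estimate of $D$ to $\Delta+C\tau^a\delta$. Therefore
\[
\delta\le C\Delta^{1-\kappa}+C\tau^{a(1-\kappa)}\delta^{1-\kappa}.
\]
One of the two terms on the right is at least $\delta/2$, and \eqref{eq:key} follows.

By our choice of $\kappa$, the last term in \eqref{eq:key} is at most $T^{-1/2}$. For $\Sy'=\hat\Sy_{s,R}$ we have $\Delta\le2\|\hat\nu-\nu^\tau(\Sy)\|_\Hs+T^{-1/2}$. Part (1) follows from \eqref{eq:var}.

For (2), note that \eqref{eq:key} and its constant do not involve $\gamma$. Choose integers $R_T\to\infty$ so slowly that $R_T\le\log T$, and that $C(m,\kappa,R_T)\le\log T$ whenever $m,1/\kappa\le R_T$. Call $\Sy'$ \emph{feasible} if $\|\hat\nu-\nu^\tau(\Sy')\|_\Hs<R_TT^{-1/2}$. Let $\hat s$ be the largest $s\le R_T$ for which $\Cl(s,R_T)$ contains a feasible system, and let $\hat\Sy$ be such a system. If there is none, let $\hat\Sy$ be arbitrary.

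Fix $m$, $\kappa$ and $s$ as above. For large $T$ the true system lies in $\Cl(s,R_T)$, and by \eqref{eq:var} it is feasible with probability tending to one. On that event $\hat s\ge s$, so $\hat\Sy\in\Cl(s,R_T)$ and $\Delta\le2R_TT^{-1/2}$. By \eqref{eq:key} the loss is at most $3(\log T)^2T^{-(1-\kappa)/2}$, which is eventually below $T^{-1/2+\kappa}$. Each step is uniform over the stated families.
\end{proof}

If $n$ samples are available and the step can be chosen, then $\tau=n^{-\gamma}$ gives the error $n^{-(1-\gamma)/2+o(1)}$ for any $\gamma\in(0,1)$. So for every $\kappa>0$, about $\epsilon^{-2-\kappa}$ noisy scalars suffice for accuracy $\epsilon$ at a regular system. The constants depend on the system and on $\kappa$.

\subsection{Optimality of the exponent}

\begin{prop}\label{prop:lower}
Let $\Sy$ be regular. There is $c>0$ such that the following hold for large $n$.
\begin{enumerate}
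\item There are systems $\Sy'\to\Sy$ such that every estimator has $\Loss_1\ge cT^{-1/2}$ with probability at least $1/3$ under $\Sy$ or under $\Sy'$. This holds even if $M$, $g$, $f$ and the path $(\theta_t)_{t\le T}$ are revealed.
\item If $b=0$, there are systems $\Sy'\to\Sy$ such that every estimator of $(M,d_g)$ from \eqref{eq:data} has Gromov--Hausdorff error at least $cn^{-1/2}$ with probability at least $1/3$ under $\Sy$ or under $\Sy'$.
\end{enumerate}
\end{prop}

\begin{proof}
In each case we find $\Sy'$ whose data are within $1/3$ of those of $\Sy$ in total variation, and apply Le Cam's two point argument. Let $c_0$ be a small constant.

For (1), take $b'=b+c_0T^{-1/2}\nabla f$. By Girsanov's theorem, Pinsker's inequality and \eqref{eq:mix}, the path laws are within $Cc_0$. The quantity $\int_Mdf(b)\,d\mathrm{vol}_g$ is invariant under diffeomorphisms and locally Lipschitz in the $C^1$ norm. It changes by $c_0T^{-1/2}\int|\nabla f|^2\,d\mathrm{vol}_g$.

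For (2), take $g'=g/(1+c_0n^{-1/2})$. This keeps $\pi$ and multiplies the time step by $1+c_0n^{-1/2}$. On a compact manifold the heat kernel satisfies $|\nabla^j\log p_t(x,y)|\le C_j(d_g(x,y)/t+t^{-1/2})^j$ for bounded $t$ \cite{Hsu}. By the heat equation and $\E_x d_g(x,\theta_t)^4\le Ct^2$, we get $\int(\partial_t\log p_t)^2p_t\,dy\le Ct^{-2}$. So the squared Hellinger distance is at most $Cc_0^2/n$ for each transition, and at most $Cc_0^2$ for the whole sample. The diameters differ by at least a constant times $c_0n^{-1/2}$.
\end{proof}

\section{FAILURE OF POLYNOMIAL RATES UNDER SLOW SAMPLING}

We now show that Assumption \ref{as:fast} cannot be weakened, and that more sensors do not replace it. In this section $f$ takes values in $\R^r$ for any fixed $r\ge1$, and $\xi_i\sim\mathcal N(0,I_r)$. In particular $f$ may be an embedding.

\begin{thm}\label{thm:slow}
Let $\sigma>0$ and $d\ge2$. Fix $M$, $b$ and $f$, which may be known, and let $\mathcal U$ be a nonempty open set of metrics on $M$. There is $C$ such that, for all $n\ge C$, all $\tau\in[1/n,1]$ and every estimator $\hat{\mathcal X}$ with values in the compact metric spaces,
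\[
\sup_{g\in\mathcal U}\Pb_g\Big(\GH\big(\hat{\mathcal X},(M,d_g)\big)>(\tau/\log n)^C\Big)\ge\frac13.
\]
\end{thm}

\begin{proof}
Shrink $\mathcal U$ so that its metrics and their inverses are bounded in $C^4$. Put $\Lambda=(\log n)/\tau$. We show that there are few distinguishable laws and many distinguishable geometries.

\emph{Step 1: few laws.} We divide $\mathcal U$ into at most $\exp(\Lambda^C)$ classes, within each of which the laws of the data are $1/3$-close in total variation.

Let $H=P_{\tau/2}$, a contraction of $L^2(\pi)$. By the gradient bound and Weyl's law for the reference metric, $P_t$ is within $1/2$ in operator norm of an operator of rank at most $Ct^{-d/2}$, for $t\le1$. Write $H=(P_{\tau/(2\ell)})^\ell$ with $\ell=\lceil(d+2)\log_2n\rceil$. Expanding the power shows that $H$ is within $\epsilon_n=n^{-d-2}$ of an operator of rank at most $C\ell(\ell/\tau)^{d/2}$. So there is a subspace containing $1$, of a dimension $J\le\Lambda^C$ common to all $g$, whose orthogonal projection $\Pi$ satisfies $\|H-\Pi H\Pi\|\le2\epsilon_n$. Identify $L^2(\pi)$ with $\ell^2$ by an orthonormal basis that starts with $1$ and whose first $J$ vectors span this subspace.

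For a multi-index $\alpha$ put $B_\alpha=Hf^\alpha H$, and let $\lambda=\max(1,\|f\|_\infty)$. Then $\lambda^{-|\alpha|}B_\alpha$ is within $4\epsilon_n$ of a $J\times J$ matrix with entries in $[-1,1]$. Round these entries to precision $\epsilon_n/J$ for all $|\alpha|\le\log n$, and classify the metrics by the result. There are at most $\exp(\Lambda^C)$ classes. Within a class, $\|B_\alpha-B'_\alpha\|\le C\lambda^{|\alpha|}\epsilon_n$ for $|\alpha|\le\log n$. For all $\alpha$, this norm is at most $2\lambda^{|\alpha|}$.

Let $\phi_\sigma$ be the density of the noise, and let $B(y)=H\phi_\sigma(y-f)H$. The Hermite expansion
\[
\phi_\sigma(y-f)=\phi_\sigma(y)\sum_\alpha\mathrm{He}_\alpha(y/\sigma)\frac{(f/\sigma)^\alpha}{\alpha!}
\]
gives, for two metrics in the same class,
\[
\int\|B(y)-B'(y)\|\,dy\le\sum_\alpha\frac{\|B_\alpha-B_\alpha'\|}{\sigma^{|\alpha|}\sqrt{\alpha!}}\le C\epsilon_n.
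\]
Here the terms with $|\alpha|>\log n$ contribute less than any power of $1/n$.

The density of $k$ consecutive observations is $\langle1,B(y_1)\cdots B(y_k)1\rangle$. The vector $B(y_1)\cdots B(y_k)1$ is $H$ applied to a nonnegative function whose $\pi$-integral is this density. Since $\|H\|_{L^1\to L^2}\le C\tau^{-d/4}$,
\[
\int\|B(y_1)\cdots B(y_k)1\|_{L^2}\,dy_1\cdots dy_k\le C\tau^{-d/4}\quad\text{for all }k.
\]
The same holds for the adjoints and for the primed operators. Replacing the $n$ factors one at a time bounds the total variation distance by $Cn\tau^{-d/2}\epsilon_n$, which is below $1/3$ for large $n$.

\emph{Step 2: many geometries.} Fix $g_0\in\mathcal U$, and $s$ such that $\mathcal U$ contains all smooth metrics sufficiently close to $g_0$ in $C^s$. Fix a point $p_0$, and points $p_1,\dots,p_d$ at a small distance from it in orthogonal directions. The functions $x^i=d_{g_0}(p_i,\cdot)$ are coordinates on a much smaller $g_0$-ball $B(p_0,4\rho)$, on which the matrix of $g_0$ is close to the identity.

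For small $h$, place $N\ge ch^{-d}$ disjoint coordinate cubes of side $h$ in $B(p_0,\rho)$. Let $\chi_k$ be a rescaled bump supported in the $k$th cube and equal to $1$ on its middle half. For $\omega\in\{0,1\}^N$, define $g_\omega$ by adding $h^{s+1}\sum_k\omega_k\chi_k$ to the entries $g_0^{12}=g_0^{21}$ of the inverse metric. Then $g_\omega\in\mathcal U$ for small $h$.

The diagonal entries of the inverse metric are unchanged. So $x^i$ still has gradient of length one on the punctured $g_0$-injectivity ball of $p_i$. Any path from $p_i$ to a point of that ball has length at least $x^i$, and the gradient line has exactly this length. Hence $d_{g_\omega}(p_i,\cdot)=x^i$ on $B(p_0,4\rho)$ for every $\omega$.

Let $y_k$ be the center of the $k$th cube, and let $z_k=y_k+c_2h(e_1+e_2)$ with $c_2$ small. Minimizing geodesics from $y_k$ to $z_k$ stay in the middle half of the cube, so $d_{g_\omega}(y_k,z_k)$ depends only on $\omega_k$. The $g_0$-geodesic is nearly parallel to $e_1+e_2$, and setting $\omega_k=1$ shortens it by at least $ch^{s+2}$. The two possible distances therefore differ by at least $ch^{s+2}$.

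Put $\epsilon=h^{s+3}$ and fix $\omega_0$. Suppose that $(M,g_\omega)$ is at Gromov--Hausdorff distance less than $\epsilon$ from $(M,g_{\omega_0})$. Choose a correspondence of distortion at most $2\epsilon$. For each of $p_0,\dots,p_d$, record a point of a fixed $\epsilon$-net of $(M,g_{\omega_0})$ within $\epsilon$ of a corresponding point. There are at most $(C/\epsilon)^{d(d+1)}$ records.

Suppose that $\omega$ and $\omega'$ have the same record. The composed correspondence has distortion at most $4\epsilon$, and changes the distance to each $p_i$ by at most $6\epsilon$. A point corresponding to $y_k$ therefore lies in $B(p_0,4\rho)$ and has the same coordinates up to $6\epsilon$. The same holds for $z_k$. So $d_{g_\omega}(y_k,z_k)$ and $d_{g_{\omega'}}(y_k,z_k)$ differ by at most $C\epsilon$ for every $k$, which forces $\omega=\omega'$ for small $h$. Thus at most $h^{-C}$ of the $2^N$ spaces are within $\epsilon$ of any given one.

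\emph{Step 3: conclusion.} Take $h=\Lambda^{-C_1}$ with $C_1$ so large that $2^N>h^{-C}\exp(\Lambda^C)$. Some class of Step 1 then contains two metrics at Gromov--Hausdorff distance at least $\epsilon=\Lambda^{-C_1(s+3)}$. The two point argument completes the proof.
\end{proof}

\begin{cor}\label{cor:meagre}
Let $\sigma>0$ and $d\ge2$, and suppose that Assumption \ref{as:fast} fails. Fix $M$, $r$ and a sequence of estimators $\hat{\mathcal X}_n$. Then the systems on $M$ for which
\[
\Pb\big(\GH(\hat{\mathcal X}_n,(M,d_g))>T^{-\kappa}\big)\to0\quad\text{for some }\kappa>0
\]
form a meagre set.
\end{cor}

\begin{proof}
Let $\mathcal E_k$ be the set of systems for which this probability, with $\kappa=1/k$, is at most $1/4$ for all $n\ge k$. For fixed $n$, the law of the data is continuous in total variation as a function of the system, because $\sigma>0$. The space $(M,d_g)$ also varies continuously. So the probability is lower semicontinuous, and $\mathcal E_k$ is closed. Along a subsequence $\tau=T^{-o(1)}$, and hence $(\tau/\log n)^C=T^{-o(1)}$ for every $C$. By Theorem \ref{thm:slow}, $\mathcal E_k$ has empty interior. The set in question lies in $\bigcup_k\mathcal E_k$.
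\end{proof}

\section{EXTENSION TO HIGH DIMENSIONAL NOISE}

We return to the spiked setting of \cite{GTSW}, with a diffusion as the signal. Suppose that
\[
Y_i=U\Phi(\theta_{i\tau})+\sigma\xi_i\in\R^p,\qquad \xi_i\sim\mathcal N(0,I_p),\qquad p/n\to\beta\in[0,\infty).
\]
Here $r$ is fixed, and $U$ is an unknown $p\times r$ matrix with orthonormal columns. The unknown smooth map $\Phi:M\to\R^r$ has mean zero and covariance $\mathrm{diag}(\ell_1,\dots,\ell_r)$ under $\pi$. It need not be injective, and all spikes may lie below the threshold $\sigma^2\sqrt\beta$ of \cite{GTSW}.

\begin{cor}\label{cor:highdim}
Suppose that Assumption \ref{as:fast} holds, that $\ell_1>\ell_j$ for $j\ge2$, and that $(M,g,b,\Phi_1)$ is regular. Then an estimator that knows only $d$, $\sigma$ and $\tau$ recovers $(M,g,b)$ up to diffeomorphism, with $C^m$ error at most $T^{-1/2+\kappa}$ with probability tending to one, for every $m$ and every $\kappa>0$.
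\end{cor}

\begin{proof}
Average the first third of the data over $n'=\lfloor n/(3k)\rfloor$ consecutive blocks of length $k=\lceil\tau^{-1/2}\rceil$. Collect the averages, divided by $\sqrt{n'}$, in a $p\times n'$ matrix $\mathbf Y=U\mathbf X+\varsigma\Xi$. Here $\Xi$ has independent standard Gaussian entries and $\varsigma^2=\sigma^2/(kn')$. Since $k\tau\to0$, \eqref{eq:mix} gives $\mathbf X\mathbf X^\top\to\mathrm{diag}(\ell_j)$ in probability. The usual norm bounds for Gaussian matrices give
\[
\varsigma\|U^\top\Xi\|=O_P(k^{-1/2}),\qquad
\varsigma^2\|\Xi^\top\Xi-pI\|=O_P\Big(\frac{\sqrt{pn'}+n'}{kn'}\Big)=O_P(k^{-1/2}).
\]
So $\mathbf Y^\top\mathbf Y=\mathbf X^\top\mathbf X+3\sigma^2\beta I+o_P(1)$ in operator norm. Its top unit eigenvector $w$ satisfies $\mathbf Xw=\pm\sqrt{\ell_1}\,e_1+o_P(1)$. Hence $v=\mathbf Yw/|\mathbf Yw|$ satisfies $U^\top v=\pm c_*e_1+o_P(1)$, where $c_*^2=\ell_1/(\ell_1+3\sigma^2\beta)$.

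By \eqref{eq:mix}, the last third of the data is independent of $v$, up to an error $Ce^{-cT}$ in total variation. Its projection $v^\top Y_i$ then follows \eqref{eq:data} with the sensor $\langle U^\top v,\Phi\rangle$. Multiplying a sensor by a nonzero constant rescales each $u_j$, so $\pm c_*\Phi_1$ are regular. By Proposition \ref{prop:generic}, the sensors $\langle z,\Phi\rangle$ with $z$ in small fixed balls around $\pm c_*e_1$ form a family that, for each $s$, lies in some $\Cl(s,R)$. Theorem \ref{thm:upper}(2) applies uniformly to this family.
\end{proof}

For $\sigma^2\beta>0$ the vector $v$ is an inconsistent estimate of the top principal direction, since $c_*<1$. This costs nothing in the exponent, because a wrong direction only changes the sensor, and the local MD does not depend on the sensor.

\section{CONCLUSIONS}

For generic smooth systems on closed manifolds of dimension at least two, observed in fixed Gaussian noise, the best exponent for recovering the system is either $1/2$ or $0$. It is $1/2$ exactly when the sampling step is polynomially small in the length of the record, and then one sensor is enough. In that regime the three obstacles met in \cite{GTSW}, namely unknown neighbors, a noise floor and lost directions, do not limit the recovery of the intrinsic geometry.

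The results have clear limits. They concern the geometry of the state space, and we claim no comparable accuracy for locating the individual states $\theta_t$ in it. The estimator minimizes over a class of systems, and we give no efficient algorithm for this. The proof needs many derivatives and yields very large constants, since $a$ is exponentially small in $K$. The exact minimax exponent at a given finite smoothness, and a practical version of the bias cancellation, remain open.

\end{document}
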